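# Evidence Maximization in Deep GELU Networks Has No Occam Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**—Automatic relevance determination (ARD) gives every weight of a model an independent zero-mean prior and selects the scales of these priors by maximizing the marginal likelihood, or evidence. The evidence is expected to favor simple explanations of the data. In particular, its variational version, which underlies sparse variational dropout, has been suggested to penalize the memorization of random labels.

We show that this protection is absent in deep networks with GELU, SiLU and similar activations. For every symmetric finite-variance prior, generic inputs and *every* labeling, the supremum of the evidence over scales and architectures is exactly $1/2$. It is approached by models that make arbitrary predictions on test points. With Gaussian priors, logarithmic depth and polynomial width, a constant variational penalty suffices to fit any $n$ labels to a fixed accuracy, and the variational bound reaches $-O(\log n)$. In contrast, for ReLU, ELU and tanh networks of any size, a bounded penalty on the weights and biases implies uniform convergence.

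## I. Introduction

For a fixed prior, the marginal likelihoods of the $2^n$ labelings of $n$ inputs sum to one. A model can therefore give high evidence to only a few labelings. This is the Bayesian Occam's razor [1]. ARD [2] and sparse Bayesian learning [3] rely on it to tune many prior scales at once, up to one per weight. In deep networks the evidence is replaced by a variational bound [4], which is nearly the objective of sparse variational dropout [5], [6].

Does the razor survive so much tuning? In [5, Sec. 5.5], variational dropout removed all weights when the labels were random, and a memorizing solution had a worse bound than the empty network. The authors suggested that the objective itself penalizes memorization; see also [7, App. A]. The same issue arises for PAC-Bayes bounds evaluated with oracle prior variances [8]. To our knowledge, the question has been studied for deep networks only by experiment.

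The evidence is known to overfit in linear ARD classifiers [9], and when a prior mean or a deterministic feature map is learned [10], [11]. In a deep ARD network neither a mean nor a deterministic feature map is available: every weight keeps a uniformly random sign. The universality results for factorized distributions [12], [13] use nonzero means, and the parameter-efficient memorizers of [14] need weights of high precision. The ARD penalty charges for both. Closest to our work is [15], which shows experimentally that zero-mean layers can store information in their variances.

### Contribution

In this letter, we answer the question for a class of activations that includes GELU and SiLU.

- We prove that the supremum of the exact evidence is $1/2$ whatever the labels, and that near-optimal evidence puts no constraint on test predictions (Theorem 1).
- We prove that, in networks of polynomial size, near-maximizers of the variational bound memorize arbitrary labels. This persists if the penalty is multiplied by any factor $o(n/\log n)$ (Theorem 2).
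- We give a condition on the activation under which a bounded penalty does control generalization, uniformly in depth and width (Theorem 3).

## II. Network Model and Automatic Relevance Determination

We consider fully connected layered networks with input $x\in\mathbb R^d$, activation $\phi$ and a linear scalar output $f(x)$. Biases are weights on edges that leave a constant unit with value $1$. They are treated like all other weights.

The ARD prior is $w_e=\tau_e\xi_e$, where the $\xi_e$ are i.i.d. and the scales $\tau_e\ge0$ are hyperparameters. Setting $\tau_e=0$ prunes the edge $e$. For data $(x_i,y_i)$ with $y_i\in\{\pm1\}$, the evidence is

$$
Z(\tau)=\mathbb E\prod_{i=1}^n \ell\big(y_if(x_i)\big),\qquad \ell(u)=\frac1{1+e^{-u}}. \tag{1}
$$

For Gaussian $\xi_e$, variational ARD uses a factorized posterior $Q=\prod_e\mathrm N(\mu_e,\sigma_e^2)$. Its Kullback–Leibler (KL) divergence from the prior is minimized by $\tau_e^2=\mu_e^2+\sigma_e^2$ [4], [6]. The minimum is the *penalty*

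$$
B(Q)=\frac12\sum_e\log\Big(1+\frac{\mu_e^2}{\sigma_e^2}\Big), \tag{2}
$$

with $0/0=0$. The objective with penalty weight $\lambda>0$ is

$$
\mathcal L_\lambda(Q)=\sum_{i=1}^n\mathbb E_Q\log \ell\big(y_if(x_i)\big)-\lambda B(Q). \tag{3}
$$

We have $\log\sup_\tau Z(\tau)\ge\mathcal L_1(Q)$. The empty network attains $-n\log2$.

Sparse variational dropout replaces the contribution of each weight to (2) by $\mathbb E\log|\mu_e/\sigma_e+\xi|-\mathbb E\log|\xi|$, with $\xi$ standard normal. This vanishes at $\mu_e=0$ and, by Jensen's inequality, exceeds the contribution in (2) by at most $0.64$. Theorem 2 therefore also holds for that objective, since its proof bounds the number of nonzero means.

## III. Analysis of the Evidence Under General Scale Priors

We write $z_+=\max(z,0)$ and make the following assumptions.

- **A1:** $\phi$ is continuous, $z\phi(z)>0$ for $z\ne0$, and $|z|\,|\phi(z)-z_+|$ is bounded.
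- **A2:** $\phi(z)^2+\phi(-z)^2$ is nondecreasing on $z\ge0$.
- **A3:** $\phi$ is differentiable at $0$ and $0<\phi'(0)<1/\sqrt2$.
- **A4:** $\xi_e$ is symmetric and has unit variance.

Positive constants $c,C$ depend only on $\phi$ and may change from line to line. By A1 and A3, there are constants $0<c_0\le1\le C_0$ such that

$$
|\phi(z)|\le C_0|z|\ \ (z\in\mathbb R),\qquad |\phi(z)|\ge c_0|z|\ \ (z\ge-1),\qquad |\phi(z)|\le \frac{C_0}{|z|}\ \ (z<0). \tag{4}
$$

In particular, $m_0=\sup_{z<0}|\phi(z)|$ is finite and positive.

We begin with two subnetworks whose weights are centered Gaussians. The first is wide and acts as a threshold. Its behavior is governed by the gain

$$
g(t)=t^{-1}\,\mathbb E\,\phi(\sqrt t\,\xi)^2,\qquad \xi\sim\mathrm N(0,1).
$$

By dominated convergence and A3,

$$
g(0+)=\phi'(0)^2<\tfrac12=g(\infty). \tag{5}
$$

The left side is the second-order coefficient in the small-scale expansion used for pruning tests in [16], applied here to $\phi^2$. Because of (5), a suitably scaled layer attenuates weak signals and amplifies strong ones. Such variance recursions and their fixed points are familiar from signal propagation theory [17], [18].

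**Lemma 1 (Switch).** *Let $t(x)=\sum_ja_jh_j(x)^2$, where the $h_j$ are given units and $a_j\ge0$. Let $H\ge2$ and $\Delta,\varepsilon\in(0,1/2)$. For any depth $m\ge C\log(H/\Delta)$ and width $W\ge Cm/(\Delta^2\varepsilon)$, there is a subnetwork with centered Gaussian weights that reads the $h_j$ and has the following property. Its last layer supplies any subsequent neuron with a pre-activation term $\zeta(x)$ that is conditionally $\mathrm N(0,S(x)^2)$. For each $x$, given the $h_j(x)$, with probability at least $1-\varepsilon$,*

$$
t(x)\le1-\Delta\ \Rightarrow\ S(x)\le 1/H,\qquad t(x)\ge1+\Delta\ \Rightarrow\ S(x)\ge H.
$$

The proof is given in Appendix A.

The second subnetwork has width one. It transmits small signals and suppresses large ones, which provides a negation. For independent standard normals $\xi_1,\dots,\xi_k$, define

$$
z_0=z,\qquad z_j=\xi_j\phi(z_{j-1}),\qquad b(z)=\phi(z_k).
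$$

Then $b(0)=0$ and $b'(0)=\phi'(0)^{k+1}\prod_j\xi_j$.

**Lemma 2 (Chain).** *There is a constant $C_1\ge2$ such that, with $\Lambda=C_1^k$ and with probability at least $1-2^{1-k}$, the following holds simultaneously for all $z\neq0$:*

$$
|b(z)|\le\Lambda\min\big(|z|,1/|z|\big),\qquad\text{and}\qquad |b(z)|\ge|z|/\Lambda\ \text{ if }|z|\le1/\Lambda. \tag{6}
$$

*Proof.* Let $P=\prod_j\max(|\xi_j|,1/|\xi_j|)$. Since $\mathbb EP^{1/2}\le C^k$, Markov's inequality gives $(C_0/c_0)^{k+1}P\le\Lambda$ with probability at least $1-2^{-k}$, provided $C_1$ is large. With probability $1-2^{-k}$, some $\xi_j$ is negative. Assume that both events occur.

The first bound in (4) gives $|b(z)|\le\Lambda|z|$ and $|z_j|\le\Lambda|z|$ for all $j$. If $|z|\le1/\Lambda$, every $z_j$ thus lies in $[-1,1]$, and the second bound in (4) gives $|b(z)|\ge|z|/\Lambda$.

Since $\phi$ preserves signs, some $z_j$ with $0\le j\le k$ is negative. For the first such $j$ we have $|z_j|\ge c_0^j|z|\prod_{l\le j}|\xi_l|$. Apply the third bound in (4) at $z_j$ and the first bound afterwards. This gives

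$$
|b(z)|\le \frac{C_0^{k-j+1}\prod_{l>j}|\xi_l|}{|z_j|}\le\frac\Lambda{|z|}.\qquad\blacksquare
$$

Adding a switch to the input of a chain lets one signal block another. To describe the resulting computations, fix a finite input set $X$ and a chain length $k$. A *signal* is a random vector in $\mathbb R^X$.

An *ideal circuit* starts from the input coordinates and the constant $1$. It forms new signals from earlier ones by finitely many gates of two types, each using fresh standard normal variables.

- A *neuron* returns $\phi(\sum_j\tau_j\xi_jh_j)$.
- A *mask* returns $\Gamma\, h\,\mathbf 1\{t<1\}$. Here $t=\sum_ja_jh_j^2$ with $a_j\ge0$, and the scalar $\Gamma$ is a product of $k+1$ standard normals. We require $t(x)\ne1$ almost surely for every $x\in X$.

The output of the circuit is $f^\circ=\sum_j\tau_j\xi_jh_j$, again with fresh normals. The requirement on $t$ can always be met by multiplying the $a_j$ by a factor outside a countable set.

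**Lemma 3 (Simulation).** *Assume A1–A4. Consider an ideal circuit with $q$ masks, an open set $O\subset\mathbb R^X$, and $\delta>0$. For every sufficiently large depth, and then every sufficiently large width, there are scales $\tau$ such that*

$$
\mathbb P(f|_X\in O)\ge\mathbb P(f^\circ\in O)-q2^{1-k}-\delta .
$$

The proof is given in Appendix B.

Masks control where a signal vanishes, but every edge multiplies it by an unknown sign. The main step in the following theorem is to coordinate these signs across the examples.

**Theorem 1.** *Assume A1–A4. Let $x_1,\dots,x_{n+n'}$ be inputs whose vectors of coordinatewise absolute values are distinct, and let $y_1,\dots,y_{n+n'}$ be arbitrary labels. Use the first $n\ge1$ examples in (1).*

*Every network satisfies $Z(\tau)\le1/2$ for all $\tau$. Conversely, for every $\varepsilon\in(0,1/2)$, every sufficiently large depth, and then every sufficiently large width, there are scales with*

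$$
Z(\tau)\ge\tfrac12-\varepsilon
$$

*whose posterior gives probability at least $1-2\varepsilon$ to the event*

$$
E=\{\operatorname{sign}f(x_i)=y_i\ \text{ for all }i\le n+n'\}.
$$

*Proof.* By A4, $f$ and $-f$ have the same law. Hence $Z(\tau)\le\mathbb E\,\ell(y_1f(x_1))=1/2$.

For the converse, let $X$ consist of all $M=n+n'$ inputs. We construct an ideal circuit whose output has the sign vector $y$ or $-y$ with probability close to one.

*Step 1: Boolean operations.* A *flag* of a possibly random subset of $X$ is a signal that is nonzero exactly on that subset. Masking the constant $1$ gives a flag of $\{t<1\}$.

Given flags $h_1,\dots,h_J$, a mask with $t=a\sum_jh_j^2$ erases a signal exactly on the union of the flagged sets, with probability tending to one as $a\to\infty$. Applied to the constant, this is a NOR gate. We can therefore flag any Boolean combination of flagged sets. We can also restrict any signal to such a combination, up to a nonzero scalar factor. The number of masks depends only on the Boolean function.

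Because the absolute values are distinct, each singleton $\{x_i\}$ is a Boolean combination of sets of the form $\{x\in X:a\,x(l)^2<1\}$, where $x(l)$ denotes coordinate $l$. So each singleton can be flagged.

Finally, let $z$ be the pre-activation of a neuron. Suppose that $|z(x)|>2m_0/c_0$ on $X$ and $1/4\le am_0^2\le1/2$. Then (4) gives $\{a\phi(z)^2<1\}=\{z<0\}$. Thus the sign of a nowhere vanishing pre-activation can be flagged, with probability tending to one as its scale grows.

In Step 2 we treat these operations as exact. Step 3 accounts for their errors.

*Step 2: Merging blocks.* Call signals $h_1,\dots,h_J$ *aligned* if their nonempty supports, called blocks, partition $X$, and if $y_ih_j(x_i)$ has constant sign on the support of each $h_j$. The flags of the singletons are aligned.

Given aligned signals, form $K$ neurons with pre-activations

$$
z_l=\tau\sum_j\xi_{jl}h_j,\qquad l=1,\dots,K.
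$$

On block $j$, the sign of $y_iz_l(x_i)$ does not depend on $i$. Conditionally on the past, these signs are independent and uniform over the pairs $(j,l)$.

Let $x_i$ select the first index $l$ with $\operatorname{sign}z_l(x_i)=y_i$, in the manner of min-wise sampling [19]. All members of a block select the same index. The probability that some block finds no index is at most $M2^{-K}$.

The set $T_l$ of inputs that select $l$ is a fixed Boolean combination of the singletons and the sets $\{z_{l'}<0\}$. By Step 1 we can form

$$
h'_l=\Gamma_l\,\phi(z_l)\,\mathbf 1_{T_l}
$$

with nonzero scalars $\Gamma_l$. On $T_l$, the value $\phi(z_l(x_i))$ has sign $y_i$ by A1. So the new signals are aligned again.

Blocks never split, and two given blocks merge with probability at least $1/4$, since both may select $l=1$. After $R$ such rounds a single block remains, except with probability at most

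$$
RM2^{-K}+M(3/4)^R. \tag{7}
$$

In that case $f^\circ=\sum_j\xi_jh_j$ has the sign vector $y$ or $-y$.

*Step 3: Choice of parameters.* Choose $R$ and then $K$ so that (7) is at most $\varepsilon/4$. This fixes the number $q$ of masks. Next choose $k$ with $q2^{1-k}\le\varepsilon/4$. Then choose the constants $a$ and $\tau$, gate by gate, so that all operations of Step 1 are exact except with total probability $\varepsilon/4$.

Apply Lemma 3 with $\delta=\varepsilon/4$ to the union of the two open orthants with signs $\pm y$. By symmetry, the resulting network has $\mathbb P(E)\ge(1-\varepsilon)/2$.

Now multiply all output scales by a large constant. This leaves $E$ unchanged, and the likelihood tends to one on $E$. Eventually $E$ contributes at least $1/2-\varepsilon$ to (1). Dividing by $Z(\tau)\le1/2$ gives the posterior bound. $\blacksquare$

*Remark 1:* The labels $y_{n+1},\dots,y_{n+n'}$ do not enter the evidence. Models within $\varepsilon$ of the optimum can thus be right on an entire test set, or wrong on all of it.

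The condition on the inputs holds for distinct nonnegative inputs, and almost surely for samples from any density. It cannot simply be dropped. The prior is invariant under sign changes of the input coordinates. On $\{\pm1\}^d$, the $2^d$ labelings with one positive label therefore have equal evidence, which is at most $2^{-d}$.

## IV. Analysis of the Variational Bound

Theorem 1 gives no bound on the size of the network. The next result is quantitative and concerns the objective used in practice. Let $N\ge2$ satisfy

$$
n,\ d,\ \max_i\|x_i\|_\infty\le N,\qquad \max_l|x_i(l)^2-x_j(l)^2|\ge1/N\quad(i\ne j). \tag{8}
$$

**Theorem 2.** *Assume A1–A3 and (8).*

*(a) For each $\varepsilon\in(0,1/2)$ there is an architecture of depth at most $C\log(N/\varepsilon)$ and width at most $(N/\varepsilon)^C$ in which every labeling admits a posterior $Q$ with*

$$
B(Q)\le C\log(1/\varepsilon),\qquad \max_iQ\big(y_if(x_i)\le0\big)\le\varepsilon .
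$$

*(b) There is an architecture of depth at most $C\log N$ and width at most $N^C$ in which, for every labeling and every $\lambda>0$,*

$$
\sup_Q\mathcal L_\lambda(Q)\ge-C(1+\lambda\log N).
$$

*In particular, $\sup_\tau Z(\tau)\ge N^{-C}$ for the Gaussian prior. Every $Q$ within one nat of the supremum of $\mathcal L_\lambda$ misclassifies at most $C(1+\lambda\log N)$ training examples in expectation.*

The proof is given in Appendix C.

We also give a sufficient condition for the opposite behavior. Call $\phi$ *nonexpansive* if $\phi(0)=0$ and, for all $z$ and all $a\ge1$,

$$
\phi(az)=\vartheta\,\phi(z)\quad\text{for some }\vartheta\in[1/a,a]. \tag{9}
$$

For inputs with the same sign pattern, let $D(x,x')=\max_l|\log(x'(l)/x(l))|$, where common zero coordinates contribute $0$. For other pairs let $D=\infty$.

**Theorem 3.** *Let $\phi$ be nonexpansive. For every architecture, every factorized Gaussian $Q$ with finite penalty, and all $x,x'$ with $D(x,x')<\infty$, the laws of $\operatorname{sign}f(x)$ and $\operatorname{sign}f(x')$ are within total variation distance*

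$$
\big(e^{D(x,x')}-1\big)\sqrt{e^{2B(Q)}-1}. \tag{10}
$$

*Consequently, for any data distribution and any $B_0<\infty$, the difference between the training and population values of $Q(yf(x)\le0)$ tends to zero almost surely, uniformly over all architectures and all $Q$ with $B(Q)\le B_0$.*

*Proof.* We use the local reparameterization of [20]. For a neuron $v$, including the output, let

$$
p_v=(\sigma_{uv}h_u)_u,\qquad \beta_v=(\mu_{uv}/\sigma_{uv})_u,
$$

where $h_u$ is the value of the incoming unit $u$. The pre-activation of $v$ is $\|p_v\|\nu_v$. Given the earlier neurons, $\nu_v$ has law $\mathrm N(\langle\beta_v,p_v\rangle/\|p_v\|,1)$. If $p_v=0$, take $\nu_v$ standard normal.

Run this recursion on $x$ and on $x'$ with the same values $(\nu_v)$. By (9) and induction over the layers, every $h_u$ and every $\|p_v\|$ changes by a factor in $[e^{-D},e^D]$. Hence $p_v/\|p_v\|$ moves by at most $2(e^D-1)$. The conditional mean of $\nu_v$ therefore moves by at most $2(e^D-1)\|\beta_v\|$.

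By the chain rule, the KL divergence between the two laws of $(\nu_v)$ is at most

$$
2(e^D-1)^2\sum_e\frac{\mu_e^2}{\sigma_e^2}\le2(e^D-1)^2\big(e^{2B(Q)}-1\big).
$$

The sign of the output is the same function of $(\nu_v)$ for both inputs. Pinsker's inequality gives (10).

For the last claim, partition $\mathbb R^d\times\{\pm1\}$ into countably many Borel cells of constant label and small $D$-diameter. By (10), the cells can be chosen so that every error function in the class varies by at most $\delta$ on each of them. The empirical cell frequencies converge in $\ell_1$ almost surely. The limit superior of the uniform deviation is thus at most $2\delta$, and $\delta$ is arbitrary. $\blacksquare$

*Remark 2:* The hypotheses of Theorems 2 and 3 exclude each other. Condition (9) makes the gain $g$ nonincreasing, which contradicts (5). Note also that (10) is exponential in $B(Q)$. It rules out memorization at bounded penalty, but it does not imply that maximizers of (3) generalize.

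## V. Standard Activation Functions

### A. GELU and SiLU

Let $\phi(z)=zG(z)$, where $G$ is a continuous distribution function with $0<G<1$, symmetric about zero and with finite variance. The normal and logistic laws give GELU and SiLU [21].

Chebyshev's inequality gives $|\phi(z)-z_+|=|z|G(-|z|)\le C/|z|$, so A1 holds. Next,

$$
\phi(z)^2+\phi(-z)^2=z^2\big(G(z)^2+(1-G(z))^2\big)
$$

is nondecreasing for $z\ge0$, which is A2. Finally, $\phi'(0)=1/2$, which gives A3.

Suppose the inputs have a density and the labels are independent fair coins. Theorem 2(a) gives training error at most $1/4$ at constant penalty for every sample size, while the population error is at least $1/2$. So no generalization bound depending only on $B(Q)$, $d$ and $n$ can tend to zero with $n$ for every fixed penalty.

### B. ReLU, ELU and tanh

Condition (9) holds whenever $\phi$ is nondecreasing, $\phi(0)=0$, and $\phi(z)/z$ is nonincreasing in $|z|$ on each half-line. This covers ReLU, leaky ReLU, ELU and tanh. The distinction is fragile. Every function $zG(az)$ with $a>0$ satisfies A1–A3, although these functions converge uniformly to ReLU as $a\to\infty$.

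For ReLU it also matters that the biases are penalized. Suppose instead that they are free deterministic parameters, and that the inputs are distinct binary vectors with exactly $m$ ones, as for one-hot encoded data. Then Theorem 2 holds for ReLU as well.

Indeed, a bias of $-1$ gives the activation $(z-1)_+$. It has $g(0+)=0$ and $g(\infty)=1/2$, and it meets the conditions listed at the start of Appendix A. A switch on

$$
t_i(x)=\frac{\sum_lx_i(l)\,x(l)^2}{m-1/2}
$$

is on at $x_i$ and off at all other inputs. These $n$ switches, with $H=\Lambda^2$, replace Step 1 of Appendix C and feed the two groups of Step 2 directly. Steps 2 and 3 then apply with the ordinary ReLU.

## VI. Conclusion and Outlook

In deep GELU and SiLU networks, the scales of independent symmetric priors can encode any labeling up to one global sign. The evidence charges one bit for that sign and, in the limit, nothing for the labels. The variational bound charges only $O(\log n)$ nats in networks of polynomial size.

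These results concern the global optimum. They are compatible with experiments in which gradient methods prune the whole network, but they show that, for the architectures considered here, the objective does not prefer that outcome.

We have not determined the maximal exact evidence for ReLU or tanh. Sigmoid and softplus satisfy neither of our conditions. It is also open whether the value $1/2$ in Theorem 1 can be approached at polynomial size.

## Appendix

### A. Proof of Lemma 1

The proof uses only A2, the bound $|\phi(z)|\le C_0|z|$, and $g(0+)<g(\infty)$.

The function $g$ is smooth on $(0,\infty)$ and extends continuously to $0$. By Sard's theorem it has a regular value $\kappa\in(g(0+),g(\infty))$. Let $t_*$ be the smallest solution of $g(t)=\kappa$. Then $g'(t_*)>0$.

Put $\bar g(u)=g(t_*u)/\kappa$. By A2, $u\bar g(u)$ is nondecreasing. By compactness, $\bar g'(1)>0$ and $\bar g(\infty)>0$, there is $c\in(0,1)$ such that

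$$
\bar g(u)\le1-c(1-u)\ \ (0\le u\le1),\qquad \bar g(u)\ge c\ \ (u\ge1),\qquad \bar g(1+\Delta)\ge1+c\Delta\ \ (0\le\Delta\le c).
$$

We may assume $\Delta\le c$, at the cost of changing $C$.

Give each of the $W$ neurons in the first layer a weight of variance $t_*a_j$ from $h_j$. Give all weights between consecutive layers the variance $1/(\kappa W)$. Fix $x$. Conditionally on the earlier layers, the pre-activations in layer $l+1$ are i.i.d. $\mathrm N(0,t_*u_l)$, where

$$
u_0=t(x),\qquad u_{l+1}=\frac1{\kappa t_*W}\sum_{a=1}^W\phi\big(\sqrt{t_*u_l}\,\xi_{l,a}\big)^2
$$

with independent standard normals $\xi_{l,a}$.

The conditional mean of $u_{l+1}$ is $u_l\bar g(u_l)$, and its conditional variance is at most $Cu_l^2/W$. By Chebyshev's inequality, with probability at least $1-\varepsilon$,

$$
|u_{l+1}-u_l\bar g(u_l)|\le\tfrac12c^2\Delta\,u_l\qquad(0\le l<m).
$$

If $u_l\ge1+\Delta$, then

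$$
u_{l+1}\ge u_l\bar g(u_l)(1-c\Delta/2)\ge(1+\Delta)(1+c\Delta)(1-c\Delta/2)\ge1+\Delta .
$$

If $u_l\le1-\Delta$, then $u_{l+1}\le u_l\big(1-\frac c2(1-u_l)\big)$. This implies

$$
\frac{u_{l+1}}{1-u_{l+1}}\le\frac1{1+c/2}\cdot\frac{u_l}{1-u_l}.
$$

Thus $u_m\ge1$ when $t(x)\ge1+\Delta$, and $u_m\le\Delta^{-1}(1+c/2)^{-m}\le H^{-4}$ when $t(x)\le1-\Delta$. Reading layer $m$ with weights of variance $H^2/(\kappa t_*W)$ gives $S^2=H^2u_m$. $\blacksquare$

### B. Proof of Lemma 3

*Step 1: Gaussian weights and skip connections.* Write the factor of each mask as $\Gamma=\xi_0\xi_1\cdots\xi_k$, and let $b$ be the chain with weights $\xi_1,\dots,\xi_k$. Let $\mathcal G$ be the event that all $q$ chains satisfy (6). Then $\mathbb P(\mathcal G)\ge1-q2^{1-k}$.

We construct networks indexed by $\eta\downarrow0$, allowing edges to skip layers. For each signal $h$ of the circuit, a deterministic positive multiple $\hat h$ of some unit will converge to $h$ in probability on $\mathcal G$. Such multiples can be absorbed into the outgoing scales. We use induction over the gates. For a neuron, the claim follows from the continuity of $\phi$.

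For a mask, attach a switch to $\hat t=\sum_ja_j\hat h_j^2$, with $H=\eta^{-2}$ and $\Delta=\varepsilon=\eta$. Let $\zeta$ be its output term, and form

$$
\frac{b(\eta\xi_0\hat h+\zeta)}{\eta\,\phi'(0)^{k+1}}. \tag{11}
$$

We have $\hat t(x)\to t(x)\ne1$. By Lemma 1, $\zeta(x)/\eta\to0$ where $t(x)<1$, and $\eta|\zeta(x)|\to\infty$ where $t(x)>1$. All limits are in probability on $\mathcal G$.

In the first case, (11) tends to $\Gamma h(x)$, by the differentiability of $b$ at $0$. In the second case it tends to $0$, by (6). This completes the induction.

The output of the network therefore converges to $f^\circ$ in probability on $\mathcal G$. Since $O$ is open, some fixed $\eta$ gives a finite network with

$$
\mathbb P(f|_X\in O)\ge\mathbb P(f^\circ\in O)-q2^{1-k}-\delta/2 .
$$

*Step 2: Layered networks and general priors.* Fix this network, and let $L_0$ be its depth. For any depth $L\ge2L_0$, place its hidden units of level $l$ in layer $2l$ and its output in layer $L$. The inputs and the constant lie in layer $0$. Every edge $e=(u,v)$ now spans some number $m\ge2$ of layers.

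Replace $e$ by $K$ disjoint paths, each with $m-1$ new neurons and with weights drawn from the prior in A4. On each path the first scale is $\alpha$, the last is $\tau_e/(\alpha\phi'(0)^{m-1}\sqrt K)$, and all others are $1$. Prune all unused edges.

As $\alpha\downarrow0$, the output converges, for every value of the underlying random variables, to that of the original network with weights

$$
\tau_eK^{-1/2}\sum_{a=1}^K\prod_{l=1}^m\xi_{e,a,l}.
$$

The products are independent, centered and of unit variance. As $K\to\infty$, these weights converge jointly in law to independent $\mathrm N(0,\tau_e^2)$ variables. The output is continuous in the weights. By the portmanteau theorem, a large $K$ and then a small $\alpha$ lose at most another $\delta/2$. $\blacksquare$

### C. Proof of Theorem 2

Draw $a$ uniformly from $[0,1]^d$ and put $p(x)=1+\sum_la_lx(l)^2$. By (8), a given pair of inputs has $|p(x_i)-p(x_j)|<1/(Nn^2)$ with probability at most $2/n^2$. Hence some $a$ separates all pairs by this amount.

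Fix this $a$ and order the inputs by $p$. Since $1\le p(x_i)\le1+N^3$, there are positive thresholds

$$
\theta_0<p(x_1)<\theta_1<\dots<p(x_n)<\theta_n,\qquad |p(x_j)/\theta_i-1|\ge\Delta=N^{-C}.
$$

Let $k=\lceil\log_2(Cn/\varepsilon)\rceil$ with $C$ large, and let $\Lambda=C_1^k\ge2^k$ as in Lemma 2. All probabilities below refer to one fixed input $x_j$.

*Step 1: One-hot features at zero penalty.* For each $i$, attach switches to $p/\theta_{i-1}$ and $p/\theta_i$, with $H=\Lambda^{22}$ and failure probability $1/\Lambda$. Call their output terms $\zeta_i$ and $\zeta_i'$. With independent chains $b_i,b_i'$, define

$$
u_i=b_i(\omega_i+\zeta_i),\qquad e_i=b_i'(\omega_i'+\zeta_i'+w_iu_i).
$$

Here the biases $\omega_i,\omega_i'$ are $\mathrm N(0,\Lambda^{-4})$, and $w_i\sim\mathrm N(0,\Lambda^{30})$. The second switch is made $k+1$ layers deeper than the first, so that no edge skips a layer.

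Except with probability $O(n2^{-k})\le\varepsilon/2$, the following statements hold for all $i$:

- both chains satisfy (6);
- both biases have modulus in $[2\Lambda^{-3},1/(2\Lambda)]$;
- $\Lambda^{14}\le|w_i|\le\Lambda^{16}$;
- each switch term has modulus at least $\Lambda^{21}$ if $p(x_j)$ exceeds its threshold, and at most $\Lambda^{-21}$ otherwise.

For any such chain $b$ and bias $\omega$, (6) gives

$$
|z|\le\Lambda^{-3}\ \Rightarrow\ |b(\omega+z)|\ge\Lambda^{-4},\qquad |z|\ge1\ \Rightarrow\ |b(\omega+z)|\le2\Lambda/|z|.
$$

Thus $|u_i(x_j)|\ge\Lambda^{-4}$ for $j<i$, and $|u_i(x_j)|\le2\Lambda^{-20}$ for $j\ge i$. It follows that $|\zeta_i'+w_iu_i|$ is at most $3\Lambda^{-4}\le\Lambda^{-3}$ for $j=i$, and at least $2\Lambda^9$ for $j\ne i$. Therefore

$$
|e_j(x_j)|\ge\Lambda^{-4},\qquad |e_i(x_j)|\le\Lambda^{-8}\quad(i\ne j). \tag{12}
$$

*Step 2: Readout.* Add two groups of $r$ neurons, one for each label $y\in\{\pm1\}$. Each neuron of group $y$ reads the $e_i$ with $y_i=y$ through $\mathrm N(0,\Lambda^{12})$ weights. It is connected to the output $f_0$ by a weight $\mathrm N(y,1)$. These $2r$ weights are the only ones with nonzero mean, so the penalty is $r\log2$.

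Condition on the earlier layers and assume (12). The pre-activations of group $y_j$ have standard deviation $s\ge\Lambda^2$. Those of the other group have standard deviation at most $\sqrt n\,\Lambda^{-2}\le1$. Since $\phi(z)-z_+$ is bounded,

$$
y_jf_0(x_j)\ge s\sum_{a=1}^rv_a(\xi_a)_+-C\sum_{a=1}^{2r}|v_a|(1+|\xi_a|),
$$

with independent $v_a\sim\mathrm N(1,1)$ and $\xi_a\sim\mathrm N(0,1)$.

The variables $v_a(\xi_a)_+$ have positive mean and a finite moment generating function near zero. By Chernoff's bound, their sum is at least $1$ except with probability $Ce^{-cr}$. By Markov's inequality, the subtracted term is at most $\Lambda^2/2$ except with probability $Cr/\Lambda^2$. Taking $r=\lceil C\log(1/\varepsilon)\rceil$ gives

$$
Q\big(y_jf_0(x_j)\ge\Lambda^2/2\big)\ge1-\varepsilon. \tag{13}
$$

By Lemma 1, the depth is $O(\log(N/\varepsilon))$ and the width is $(N/\varepsilon)^{O(1)}$. Neither depends on the labels. This proves (a).

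*Step 3: Bounding the logistic loss.* Take $\varepsilon=N^{-2}$. The output $f_0$ may be very large on the failure event, so we clip it with two more neurons:

$$
h=\phi(f_0),\qquad h'=\phi(1-h),\qquad f=A\,(c_0/4-h').
$$

Here $A$ is a large multiple of $\log N$. Replace each of the five new weights and biases, of nominal value $\mu$, by a $\mathrm N(\mu,\mu^2/N^2)$ variable. This adds $O(\log N)$ to the penalty.

Let $\mathcal A$ be the event that all five are within $10\%$ of their nominal values. Its complement has probability at most $10e^{-N^2/200}$. On $\mathcal A$ the following hold:

- The pre-activation of $h'$ is bounded above, since $\phi$ is bounded below. Hence $|f|\le CA$.
- If $f_0<0$, then $h\le0$ and $h'\ge c_0/2$. Hence $f\le-cA$.
- If $f_0\ge2/c_0$, then $h\ge1.8$ and $h'\le0$. Hence $f\ge cA$.

To handle the complement of $\mathcal A$, note that $\mathbb E_Qf(x_j)^2\le N^C$. Indeed, by $|\phi(z)|\le C_0|z|$, each inner layer of a switch or chain increases the largest second moment by at most a constant factor. There are $O(\log N)$ such layers. Each of the boundedly many other layers contributes a factor of at most $N^C$.

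We have $-\log\ell(u)\le\min(e^{-u},1+|u|)$. By (13) and the Cauchy–Schwarz inequality,

$$
-\sum_{j=1}^n\mathbb E_Q\log\ell\big(y_jf(x_j)\big)\le n\Big(e^{-cA}+CAN^{-2}+N^Ce^{-N^2/400}\Big)\le C .
$$

Together with $B(Q)\le C\log N$, this proves the bound on $\mathcal L_\lambda$. The bound on $Z$ follows by taking $\lambda=1$. Finally, the penalty is nonnegative and each misclassification costs at least $\log2$ in (3), which gives the last claim of (b). $\blacksquare$
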